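# The Exact Exponent of the Lower-level Dimension in Zeroth-order Bilevel Optimization at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard zeroth-order methods for nonconvex–strongly-convex bilevel optimization use a number of function values at least linear in the lower-level dimension $d_2$, although their output has only $d_1$ coordinates. We determine the true exponent of $d_2$ at fixed accuracy. Fix $d_1$, a bounded domain, and a class of finitely smooth, polynomial or analytic problems with dimension-free bounds. We construct thresholds $\epsilon_1\ge\epsilon_2\ge\cdots$ with two properties. Any accuracy $\epsilon>\epsilon_k$ can be reached with $\mathcal O(d_2^{1-1/k})$ function values. For any $\epsilon<\epsilon_k$, every adaptive randomized algorithm needs $\Omega(d_2^{1-1/(k+1)})$ exact values. The constants depend on $\epsilon$ and on the class. Hence, apart from countably many accuracies, the exponent of $d_2$ exists and is one of $0,\frac12,\frac23,\frac34,\dots,1$. For an unconstrained linear-quadratic class we find the thresholds in closed form. Between consecutive thresholds its complexity is $\Theta(d_1^{1/k}d_2^{1-1/k})$, for all $d_1\le d_2$.

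## 1 Introduction

A bilevel problem with variables $x\in\mathbb R^{d_1}$ and $y\in\mathbb R^{d_2}$ has the form

$$\min_x\ \Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y).$$

We take $g$ strongly convex in $y$ and allow $f$ to be nonconvex. The hypergradient is then (Ghadimi and Wang, 2018)

$$\nabla\Phi(x)=\Big(\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf\Big)(x,y^*(x)).\tag{1}$$

A zeroth-order algorithm must find an $\epsilon$-stationary point of $\Phi$ from values of $f$ and $g$ alone.

Our starting point is the paper *Provable Faster Zeroth-order Method for Bilevel Optimization*, cited below as [S]. Its algorithm VRZSBO uses $\mathcal O((d_1+d_2)\epsilon^{-3})$ values for expectations and $\mathcal O((d_1+d_2)\sqrt n\epsilon^{-2})$ values for sums of $n$ terms. Single-level lower bounds account for the factor $d_1$ but say nothing about $d_2$. Section 4.2 of [S] therefore raises the following question.

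> What is the optimal exponent of $d_2$, and can it be smaller than one?

An exponent below one means that, for large $d_2$, the whole problem is cheaper than one finite-difference gradient of $g$. We show that the optimal exponent is a step function of the accuracy, and we characterize its jumps.

### 1.1 KEY PROBLEM: WHAT FEW FUNCTION VALUES REVEAL

With $N\ll d_2$ values, an algorithm sees the problem only on an $N$-dimensional subspace. It can still estimate certain rotation-invariant quantities.

Place Taylor tensors of $f$ and $g$ on the vertices of a connected graph, and contract them along its edges. Heuristically, a graph with $v$ vertices and $e$ edges is observed with squared signal-to-noise ratio $d_2^{v-e}(N/d_2)^e$. For a tree, this ratio crosses one at $N=d_2^{1-1/e}$. For a graph with a cycle, it stays small whenever $N\ll d_2$.

This suggests that $N$ values with $d_2^{1-1/k}\ll N\ll d_2^{1-1/(k+1)}$ are worth exactly as much as the trees with at most $k$ edges. We prove this in the minimax sense. The difficult half is the lower bound. Small trees have diverging signal-to-noise ratio in this range, so the usual comparison with pure noise fails. We compare two structured problems directly, by dividing their moment generating functions (Lemma 3).

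### 1.2 RELATED WORK

Fully zeroth-order bilevel methods are due to Aghasi and Ghadimi (2024), [S], Aghasi et al. (2025), and Rando and Vaiter (2026). Single-level lower bounds (Duchi et al., 2015; Xia and Yuan, 2026) concern the dimension of the output, which here is $d_1$.

The closest earlier result is statistical. Kong and Valiant (2018) estimate the unexplained variance of a well-conditioned linear model from about $d^{1-1/\log(1/\epsilon)}$ independent samples, and prove a lower bound of the same form. Their path statistics are the precedent for our estimator. Our results concern adaptive queries, include nonlinear problems, and identify the exponent exactly. Exponents $1-1/k$ also occur for $k$-fold Forrelation in the Boolean query model (Aaronson and Ambainis, 2015; Bravyi et al., 2021; Bansal and Sinha, 2021; Sherstov et al., 2021).

We borrow several tools:

- Tree expansions go back to Butcher (1963). Kunisky et al. (2024) use graph expansions for rotation-invariant tensor models.
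- Reductions by rotation invariance appear in Li et al. (2014) and Sun et al. (2019).
- The quotient of moment generating functions underlies the bounds of Rush et al. (2023) for low-degree tests, which build on Schramm and Wein (2022). Lemma 3 turns this quotient into a bound for all tests in our model.
- The tridiagonal matrix with orthogonal blocks in Theorem 2 adapts a construction of Montanaro and Shao (2024).

Our contributions, compared with earlier bounds in Table 1, are as follows.

- For fixed $d_1$ and the bounded-domain classes of Section 2, we determine the exponent of $d_2$ at all but countably many accuracies. Between consecutive thresholds, the upper and lower bounds match up to a constant.
- For an unconstrained linear-quadratic class, we determine the joint dependence on $d_1\le d_2$. It is a weighted geometric mean, and every exponent $1-1/k$ occurs.

Table 1: Function values needed for an $\epsilon$-stationary point. In the last two rows, $\epsilon$ is fixed strictly between consecutive thresholds and the constants depend on it.

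| Result | Setting | Function values |
|---|---|---|
| Aghasi and Ghadimi (2024) | smooth, stochastic | $\tilde{\mathcal O}((d_1+d_2)^4\epsilon^{-6})$ |
| Aghasi et al. (2025) | smooth, stochastic | $\mathcal O((d_1+d_2)\epsilon^{-4})$ |
| VRZSBO [S] | smooth, stochastic | $\mathcal O((d_1+d_2)\epsilon^{-3})$ |
| **Corollary 1** | classes of Section 2, fixed $d_1$ | $\Theta(d_2^{1-1/k})$ |
| **Theorem 2** | linear-quadratic, $d_1\le d_2$ | $\Theta(d_1^{1/k}d_2^{1-1/k})$ |

## 2 PRELIMINARIES

**Notation.** For vectors, $\|\cdot\|$ is the Euclidean norm. For multilinear forms it is the supremum over unit arguments. The entrywise Euclidean norm of an array is $\|\cdot\|_2$. Let $\mathcal X=[0,1]^{d_1}$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^{d_2}$. We write $g=\frac12\|y\|^2+h$ and identify a problem with the pair $F=(f,h)$ on $\mathcal X\times\mathbb B$.

**Definition 1** (Smoothness scales). Let $p\ge2$ be an integer and let $R>0$. We consider three spaces of pairs, each with a norm $\|F\|_*$.

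- *Finite smoothness* $\mathsf S_p$. Here $f\in C^p$ and $h\in C^{p+1}$. The norm is the largest of the suprema of $\|\partial_x^\alpha D_y^jf\|$ for $|\alpha|+j\le p$ and of $\|\partial_x^\alpha D_y^jh\|$ for $|\alpha|+j\le p+1$.
- *Polynomial* $\mathsf P_p$. These are the pairs in $\mathsf S_2$ that are polynomials of degree at most $p$ in $y$, with the norm of $\mathsf S_2$.
- *Analytic* $\mathsf A_R$. These are the pairs in $\mathsf S_2$ that have bounded holomorphic extensions in $y$ to $\Omega=\{z\in\mathbb C^{d_2}:\operatorname{dist}(z,\mathbb B)<R\}$. The norm is the maximum of the $\mathsf S_2$ norm and the suprema of $|f|$ and $|h|$ on $\mathcal X\times\Omega$.

**Assumption 1** (Problem class). Fix one scale, together with $d_1$, $L>0$ and $\mu\in(0,1)$. The class $\mathcal F_{d_2}$ consists of the pairs satisfying

$$\|F\|_*\le L,\qquad \nabla^2_{yy}g\succeq\mu I,\qquad \|\nabla_yg(x,0)\|\le\mu/2\ \text{ for all }x.$$

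Put $\mathcal F=\bigcup_{d}\mathcal F_d$.

**Assumption 2** (Stochastic case). $F$ is the mean of sample pairs $F(\cdot;\xi)\in\mathcal F_{d_2}$. The algorithm may draw independent samples and evaluate each at several points. Finite sums are a special case.

**Remark 1.** The scale $\mathsf S_2$ has the smoothness orders used in [S]. Assumption 1 implies $\|y^*(x)\|\le1/2$, so (1) holds. Our lower bounds are proved for noiseless values, and hence also apply under Assumption 2.

We measure stationarity by

$$\ell_F(x)=\|x-\operatorname{Proj}_{\mathcal X}(x-\nabla\Phi(x))\|^2\le d_1 .$$

This equals $\|\nabla\Phi(x)\|^2$ when the projection is inactive.

Let $N_\epsilon(d_2)$ be the least $N$ such that some randomized algorithm makes at most $N$ adaptive, exact evaluations of $f$ or $g$ on $\mathcal X\times\mathbb B$ and returns $\hat x\in\mathcal X$ with $\mathbb E\,\ell_F(\hat x)\le\epsilon^2$ for every $F\in\mathcal F_{d_2}$.

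## 3 THE PROPOSED ALGORITHM

### 3.1 GENERAL FRAMEWORK

**Definition 2** (Tree invariants). Let $T$ be a finite tree in which each vertex $v$ is labelled by a choice $\phi_v\in\{f,h\}$ and a point $x_v\in\mathcal X$. Set

$$T(F)=\sum_{i:\,E(T)\to\{1,\dots,d_2\}}\ \prod_v\Big[\Big(\prod_{e\ni v}\partial_{y_{i(e)}}\Big)\phi_v\Big](x_v,0).$$

In $\mathsf S_p$, a tree is *admissible* if its $f$-vertices have degree at most $p-1$ and its $h$-vertices have degree at most $p$. In $\mathsf P_p$ and $\mathsf A_R$, every tree is admissible.

A single vertex gives a function value. One edge gives, for example, $\nabla_yf^\top\nabla_yh$, and two edges give $\nabla_yf^\top\nabla^2_{yy}h\,\nabla_yh$. In general $|T(F)|$ is at most the product of the norms of the vertex tensors. Each admissible invariant is therefore bounded on $\mathcal F$ (see Lemma A.1(d)).

**Definition 3** (Thresholds). A *rule of order* $k\ge1$ consists of:

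- a list $\tau=(T_1,\dots,T_s)$ of admissible trees, each with at most $k$ edges;
- a finite set $\Lambda\subset\mathcal X$;
- a Lipschitz map $\nu$ from $\mathbb R^s$ to the probability vectors on $\Lambda$.

Define $\epsilon_k\ge0$ by

$$\epsilon_k^2=\inf_{\text{rules of order }k}\ \sup_{F\in\mathcal F}\ \sum_{a\in\Lambda}\nu_a(\tau(F))\,\ell_F(a).\tag{2}$$

The numbers $\epsilon_k$ are nonincreasing and do not depend on $d_2$. Let $\epsilon_\infty$ be their limit.

### 3.2 ESTIMATE TREE INVARIANTS

Fix $1\le m\le d_2$. On each edge of $T$, insert an independent matrix

$$S=\frac1m\sum_{l=1}^mu_lu_l^\top,\qquad u_l\sim N(0,I_{d_2})\ \text{independent}.$$

In the stochastic case, also give each vertex an independent sample. Call the resulting contraction $\hat T$.

To compute it, root the tree. A nonroot vertex $v$ that receives vectors $z_1,\dots,z_j$ from its children sends its parent

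$$\frac1m\sum_{l=1}^m u_l\,D_y^{j+1}\phi_v(x_v,0)[u_l,z_1,\dots,z_j].\tag{3}$$

The root evaluates its tensor on the vectors it receives.

**Lemma 1.** *Let $T$ be admissible with at most $k$ edges. Then $\mathbb E\hat T=T(F)$. Conditionally on the samples, $\hat T$ has mean bounded by $C$ and variance at most $Cd_2^{k-1}/m^k$. It can be computed to any prescribed accuracy from $Cm$ function values. The constant $C$ depends only on $k$ and the class.*

The proof is in Appendix B.

### 3.3 ALGORITHM DESIGN

---

**Algorithm 1** Tree-sketch zeroth-order bilevel method

**Input:** a rule $(\tau,\Lambda,\nu)$ of order $k$, and a number of repetitions $M$.

1. Set $m=\lceil d_2^{1-1/k}\rceil$.
2. For each tree in $\tau$, compute $M$ independent copies of $\hat T$ to accuracy $1/M$, and average them. Collect the averages in $\hat\tau$.
3. Return $a\in\Lambda$ with probability $\nu_a(\hat\tau)$.

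---

### 3.4 COMPLEXITY ANALYSIS

Two lemmas show that no other algorithm has a better exponent.

**Hard problems with equal trees.** Let $\Lambda=\{0,\frac1n,\dots,1\}^{d_1}$, let $(b_a)_{a\in\Lambda}$ be the tensor-product Bernstein basis, and put $q=2|\Lambda|$. A map $\mathbf F=(f^a,h^a)_{a\in\Lambda}$ from $\mathbb R^r$ to $\mathbb R^q$ defines the pair

$$[\mathbf F](x,y)=\sum_{a\in\Lambda}b_a(x)\,(f^a(y),h^a(y)).$$

Define tree invariants of $\mathbf F$ as in Definition 2, with its $q$ components as vertex labels and no restriction on degrees. Let $\tau_k(\mathbf F)$ be the vector of all those with at most $k$ edges.

**Lemma 2.** *Let $k\ge1$ and $0<\eta<1/3$. There are a grid $\Lambda$, a dimension $r$, finitely many polynomial maps $\mathbf F_i$ and probabilities $\pi_i$ such that:*

1. *$[\mathbf F_i]\in(1-\eta)\mathcal F_r$ for all $i$;*
2. *$\tau_k(\mathbf F_i)$ is the same for all $i$;*
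3. *$\sum_i\pi_i\,\ell_{[\mathbf F_i]}(x)\ge\epsilon_k^2-C\eta$ for all $x\in\mathcal X$, where $C$ depends only on the class.*

**Hiding everything else.** Let $\mathbf F:\mathbb R^r\to\mathbb R^q$ be a polynomial map of degree at most $P$, where $P\ge2$. For $\delta>0$, define a random map on $\mathbb R^d$ by

$$\mathbf Y(y)=\mathbf F(Xy)+\frac{\delta}{\sqrt d}\Big(\sum_{j=1}^P\frac1{j!}\langle G^{a,j},y^{\otimes j}\rangle\Big)_{a=1}^q.\tag{4}$$

The entries of $X\in\mathbb R^{r\times d}$ are $N(0,1/d)$. The entries of the arrays $G^{a,j}\in(\mathbb R^d)^{\otimes j}$ are $N(0,1)$. All entries are independent.

**Lemma 3.** *Let $k\ge1$, and let $\mathbf Y,\mathbf Y'$ be built by (4) from maps with $\tau_k(\mathbf F)=\tau_k(\mathbf F')$. There is a constant $C$, independent of $m$ and $d$, with the following property. If*

$$s:=C\Big(\frac md+\frac{m^{k+1}}{d^k}\Big)\le1,$$

*then the restrictions of $\mathbf Y$ and $\mathbf Y'$ to the first $m$ coordinates have laws within total variation distance $\sqrt s+3\exp(-m/2)$.*

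Lemmas 2 and 3 are proved in Appendices C and D. They lead to the main result.

**Theorem 1** (General case). *Fix a class as in Assumption 1, an integer $k\ge1$, and $\epsilon>0$.*

*(a) If $\epsilon>\epsilon_k$, then $N_\epsilon(d_2)\le Cd_2^{1-1/k}$ for all $d_2$. Algorithm 1 attains this bound, also under Assumption 2.*

*(b) If $\epsilon<\epsilon_k$, then $N_\epsilon(d_2)\ge c\,d_2^{1-1/(k+1)}$ for all sufficiently large $d_2$.*

*The constants $c,C>0$ depend on $\epsilon$, $k$ and the class, which includes $d_1$.*

**Corollary 1.** *For a fixed class and fixed $\epsilon$, as $d_2\to\infty$,*

$$N_\epsilon(d_2)=\begin{cases}\mathcal O(1),&\epsilon>\epsilon_1,\\ \Theta(d_2^{1-1/k}),&\epsilon_k<\epsilon<\epsilon_{k-1},\ k\ge2,\\ d_2^{1-o(1)},&0<\epsilon<\epsilon_\infty.\end{cases}$$

The next statement locates the thresholds. It shows that the polynomial and analytic classes have infinitely many distinct steps.

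**Proposition 1.** *In $\mathsf P_p$ and $\mathsf A_R$ there are $c,C>0$, depending on the class, such that $c\exp(-Ck)\le\epsilon_k\le C\exp(-ck)$ for all $k$. In $\mathsf S_p$ we have $\epsilon_\infty>0$.*

These three statements are proved in Appendix E.

Finally, we let $d_1$ grow and remove the bounded domain. For $\kappa>1$, consider the problems on $\mathbb R^{d_1}\times\mathbb R^{d_2}$ given by

$$f=\tfrac12\|x\|^2-c^\top y,\qquad g=\tfrac12y^\top Ay-y^\top Bx,\qquad I\preceq A\preceq\kappa I,\quad\|B\|\le1,\quad\|c\|\le1,\tag{5}$$

where $A,B,c$ are unknown. They satisfy Assumption 1 of [S]. Put

$$E_0=1,\qquad E_k=\frac{\kappa-1}{2\kappa}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{k-1}\quad(k\ge1).$$

**Theorem 2** (Linear-quadratic case). *Let $k\ge1$ and $E_k<\epsilon<E_{k-1}$. For all $1\le d_1\le d_2$, the least number of exact function values with which a randomized algorithm achieves $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$ on every problem (5) is*

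$$\Theta\big(d_1^{1/k}d_2^{1-1/k}\big).$$

*The constants depend only on $\kappa$ and $\epsilon$.*

The proof is in Appendix F.

## 4 DISCUSSION

### 4.1 DIMENSION DEPENDENCE COMPARED TO [S]

At the smoothness orders of [S], the exponent of $d_2$ in our model is one at every sufficiently small accuracy. For polynomial and analytic problems it is $1-1/k$ between thresholds, with $k=\Theta(\log(1/\epsilon))$ as $\epsilon\to0$.

The conclusion common to all these classes is that intermediate exponents do not occur away from the thresholds. For example, as $d_2\to\infty$, budgets of $d_2^{0.51}$ and $d_2^{0.66}$ values give the same optimal accuracy $\epsilon_2$.

For the class (5), the sum $d_1+d_2$ becomes a geometric mean. With $\kappa=9$, accuracy $0.3$ costs $\Theta(\sqrt{d_1d_2})$ values, and accuracy $0.1$ costs $\Theta(d_1^{1/4}d_2^{3/4})$.

### 4.2 DISCUSSION ON $\epsilon$ AND $d_1$ DEPENDENCY

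Our theorems fix the accuracy, so they do not improve the rate of VRZSBO in $\epsilon$. The constants in Theorem 1 may be very large, since a rule can use a fine grid of $\mathcal X$. That theorem gives the thresholds and rules through the variational formula (2), whereas Theorem 2 is explicit.

We do not classify accuracies equal to a threshold. As in [S], the algorithms use finite differences and need exact values of each sampled function.

## 5 CONCLUSION

In the classes studied here, the worst-case value of a sublinear number of function evaluations is governed by tree invariants. Trees with $k$ edges become available at $d_2^{1-1/k}$ evaluations, and this determines the exponent of $d_2$ at all but countably many fixed accuracies. The behavior at the thresholds, and the regime in which $\epsilon$ shrinks as $d_2$ grows, remain open.

## A USEFUL LEMMAS

Let $|F|$ be the largest of the suprema of $\|\nabla f\|$, $\|\nabla_yh\|$ and $\|\nabla\nabla_yh\|$. Then $|F|\le C\|F\|_*$. For a linear map $U$, write $(F\circ U)(x,y)=F(x,Uy)$.

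**Lemma A.1.** *The following hold with constants independent of the lower-level dimension.*

*(a) $\mathcal F_d$ is convex. It contains every pair of the scale with $\|F\|_*\le c_0:=\min\{L,1-\mu,\mu/2\}$.*

*(b) Let $F\in\mathcal F_r$, and let $U\in\mathbb R^{r\times d}$ have orthonormal rows. Then $F\circ U\in\mathcal F_d$, and it has the same $\Phi$ and the same tree invariants as $F$.*

*(c) For $F,F'\in\mathcal F_d$, we have $|\ell_F(x)-\ell_{F'}(x')|\le C(|F-F'|+\|x-x'\|)$.*

*(d) In $\mathsf P_p$ and $\mathsf A_R$, each derivative $D_y^jF$ is bounded, uniformly over $F\in\mathcal F$, on a complex neighborhood of $\mathbb B$ of fixed width.*

*Proof.* Part (a) follows from the definition.

For (b), $U$ maps the ball and its complex neighborhoods into the corresponding sets in dimension $r$. It therefore does not increase $\|\cdot\|_*$. Also $I+U^\top\nabla^2_{yy}h\,U\succeq\mu I$, and the new minimizer is $U^\top y^*$. Contractions are preserved because $UU^\top=I$.

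For (c), strong convexity bounds the distance between the two minimizers by $C(|F-F'|+\|x-x'\|)$. Every factor in (1) is bounded and Lipschitz, and the projection is nonexpansive.

For (d), use Cauchy's estimates in $\mathsf A_R$. In $\mathsf P_p$, restrict to lines through the origin. Equivalence of norms on univariate polynomials of degree $p$ bounds each homogeneous part. Polarization then bounds the associated multilinear forms. ∎

**Lemma A.2** (Reduction to a fixed subspace). *Let $y\in(\mathbb R^n)^k$ consist of $k\ge1$ blocks, and let $N\le n$. Let $\theta$ be a random parameter. Let $F$ be a random problem whose law given $\theta$ is invariant under separate orthogonal transformations of the blocks. For any algorithm with at most $N$ queries, there is a randomized function of the restriction of $F$ to $(\mathbb R^N)^k$ whose joint law with $\theta$ equals that of the algorithm's output.*

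*Proof.* Let $O=\operatorname{diag}(O_1,\dots,O_k)$ have independent Haar blocks. Running the algorithm on $F\circ O$ does not change the joint law in question. Condition on $\theta$, $F$ and the algorithm's seed, and assume it makes exactly $N$ queries.

Apply Gram–Schmidt to the $j$th blocks of the queries, adding an arbitrary new direction whenever a query supplies none. This gives orthonormal vectors $w_{j,1},\dots,w_{j,N}$. The vector $w_{j,t}$ depends only on the first $t-1$ answers. Those answers depend on $O$ only through the images $O_iw_{i,s}$ with $s<t$.

Given these images, the $O_j$ are independent and uniform among the orthogonal maps taking the prescribed values. So $O_jw_{j,t}$ is uniform on the unit sphere orthogonal to the earlier images in block $j$. The frames $(O_jw_{j,t})_{t\le N}$ are therefore independent and uniform, and independent of $\theta$, $F$ and the seed.

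The run can be reconstructed from the seed and the restriction of $F$ to these frames. By invariance, this restriction has the same law given $\theta$ as the restriction to the first $N$ coordinates of each block. ∎

**Lemma A.3** (Standard norm bounds). *If $G\in(\mathbb R^d)^{\otimes j}$ has independent $N(0,1)$ entries, then $\mathbb P(\|G\|>C_j\sqrt d)\to0$ as $d\to\infty$. If $W$ is an $N\times(N+1)$ corner of a Haar orthogonal $n\times n$ matrix, then $\mathbb E\|W\|^2\le C_0N/n$ for an absolute constant $C_0$.*

Both bounds follow from sub-Gaussian tails at fixed unit arguments and a union bound over nets, as in Vershynin (2018, Section 4.4).

## B PROOF OF LEMMA 1

Write $d=d_2$. Multilinearity, independence and $\mathbb ES=I$ give $\mathbb E\hat T=T(F)$. For fixed vectors $a,b$, Gaussian fourth moments give

$$\mathbb E\big(a^\top(S-I)b\big)^2\le\frac2m\|a\|^2\|b\|^2,\qquad \mathbb E\|Sb\|^2=\Big(1+\frac{d+1}m\Big)\|b\|^2\le\frac{3d}m\|b\|^2.\tag{6}$$

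Condition on the samples. The conditional mean is a tree contraction of bounded tensors, so it is bounded.

Reveal the matrices $S$ one at a time. The martingale difference at an edge is $a^\top(S-I)b$, where $a$ and $b$ are the contractions of the two subtrees on either side. The objects $a,b,S$ are independent. The two subtrees together contain at most $k-1$ other matrices $S$.

Applying the second bound in (6) from the leaves inward gives $\mathbb E\|a\|^2\,\mathbb E\|b\|^2\le C(3d/m)^{k-1}$. The first bound, summed over the edges, gives variance at most $Cd^{k-1}/m^k$.

Each scalar in (3) is the limit of a mixed difference quotient with $2^{j+1}\le2^k$ function values, and likewise at the root. By admissibility and Lemma A.1(d), the next derivative is uniformly bounded. Once the vectors $u_l$ are drawn, we can therefore choose the steps so that all queries lie in $\mathbb B$ and the accumulated error is below any prescribed number. ∎

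## C PROOF OF LEMMA 2

**Step 1: finitely many labels.** Let $\mathcal BF=[(F(a,\cdot))_{a\in\Lambda}]$ be the Bernstein approximation of $F$ in $x$. Differentiating a Bernstein polynomial produces forward differences, so

$$\partial_x^\alpha\mathcal BF(x,y)=c_\alpha\,\mathbb E\,\partial_x^\alpha F(\tilde x,y).$$

Here $0\le c_\alpha\le1$, with $c_\alpha=1$ for $|\alpha|\le1$. The variable $n\tilde x_l$ is $\mathrm{Binomial}(n-\alpha_l,x_l)$ plus a sum of $\alpha_l$ uniform variables on $[0,1]$.

Consequently $\mathcal BF\in\mathcal F$. Every derivative in $|\cdot|$ has order at most one in $x$ and is Lipschitz in $x$, so $|\mathcal BF-F|\le C/\sqrt n$. Fix $n$ so large that this is at most $\eta$ and $\Lambda$ is an $\eta$-net of $\mathcal X$.

**Step 2: correctors.** Let $\mathcal W$ be the linear span of the vectors $\tau_k(\mathbf H)$. Here $\mathbf H$ ranges over polynomial maps into $\mathbb R^q$ in any number of variables, of degree at most $p$ in the case $\mathsf P_p$.

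Write $(\mathbf H\oplus\mathbf H')(y,y')=\mathbf H(y)+\mathbf H'(y')$. A tree is connected and has one more vertex than edges. Hence, for $t>0$,

$$\tau_k(\mathbf H\oplus\mathbf H')=\tau_k(\mathbf H)+\tau_k(\mathbf H'),\qquad \tau_k\big(t\,\mathbf H(\cdot/\sqrt t)\big)=t\,\tau_k(\mathbf H).\tag{7}$$

Choose $\mathbf H_1,\dots,\mathbf H_s$ whose invariant vectors form a basis of $\mathcal W$. Multiplying a map by $\lambda>0$ multiplies each invariant with $v$ vertices by $\lambda^v$. This is an invertible linear map of $\mathcal W$, so the vectors $\tau_k(\lambda\mathbf H_j)$ also form a basis.

For $t\in[1,3]^s$, put

$$\mathbf H_t=\bigoplus_{j=1}^s\lambda t_j\,\mathbf H_j(\cdot/\sqrt{t_j}).$$

By Lemma A.1(a), we can fix $\lambda$ so small that $[\mathbf H_t]\in\eta\mathcal F$ for all these $t$. By (7), the vectors $\tau_k(\mathbf H_t)$ cover a closed ball in $\mathcal W$, with some center $w_0$ and radius $2\beta>0$.

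**Step 3: a hard family with nearly equal invariants.** For $F\in\mathcal F$, let $\tau^{\rm ad}(F)$ be the vector $\tau_k((F(a,\cdot))_a)$ with the inadmissible entries defined to be zero. These vectors lie in a bounded cube.

Take a finite Lipschitz partition of unity $(\psi_c)$ on the cube, with supports of diameter at most $\beta$. Extend it by projecting onto the cube. Put $\mathcal F^c=\{F:\psi_c(\tau^{\rm ad}(F))>0\}$. For each nonempty $\mathcal F^c$, let $\nu^c$ attain

$$v_c=\min_\nu\ \sup_{F\in\mathcal F^c}\ \sum_{a\in\Lambda}\nu_a\ell_F(a).$$

Choose $\nu^c$ arbitrarily when $\mathcal F^c$ is empty.

The map $\sum_c\psi_c\nu^c$ is a rule of order $k$ with worst-case loss at most $\max_cv_c$. So $v_c\ge\epsilon_k^2$ for some $c$.

Apply the minimax theorem to the convex hull of the loss vectors of this $\mathcal F^c$ in $\mathbb R^\Lambda$. It gives finitely many $F_i\in\mathcal F^c$ and probabilities $\pi_i$ with

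$$\sum_i\pi_i\ell_{F_i}(a)\ge\epsilon_k^2-\eta\qquad(a\in\Lambda).\tag{8}$$

By Lemma A.1(b), we may assume that the $F_i$ have a common dimension.

**Step 4: polynomial approximation.** We find polynomial maps $\mathbf F_i'$ with

$$[\mathbf F_i']\in(1+\eta)\mathcal F,\qquad |[\mathbf F_i']-\mathcal BF_i|\le\eta,\qquad\|\tau_k(\mathbf F'_i)-\tau^{\rm ad}(F_i)\|\le\beta/2.\tag{9}$$

Start from the components $u$ of $(F_i(a,\cdot))_a$. In $\mathsf P_p$ they need no change.

In $\mathsf A_R$, replace each $u(y)$ by $u(ty)$, with $t<1$ close to one. The pair stays in $\mathcal F$, and it changes arbitrarily little in $|\cdot|$ and in its invariants. The new components are holomorphic near the compact convex set $\overline\Omega$. By the Oka–Weil theorem they are uniform limits of polynomials on $\overline\Omega$. We make the coefficients real by averaging with the conjugate polynomial. Cauchy's estimates give convergence of all derivatives on $\mathbb B$, which proves (9).

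In $\mathsf S_p$, let $J=p$ for components of $f$ and $J=p+1$ for components of $h$. First approximate each $u$ by a polynomial in the $C^J$ norm. Let $u_+$ be the sum of its terms of degree at least $J$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For small $t>0$, put $\chi(y)=\chi_0(\log\|y\|/\log t)$. This function equals one near the origin and vanishes for $\|y\|\ge t$. For $j\ge1$ it satisfies $\|D^j\chi\|\le C_j\|y\|^{-j}/\log(1/t)$.

Replace $u$ by $u-\chi u_+$. By the Leibniz rule, as $t\to0$, derivatives of order below $J$ change by $o(1)$ uniformly, and

$$D^J(u-\chi u_+)=(1-\chi)D^Ju+o(1).$$

The operation is linear, so the same statements hold for the associated pair. Thus every bound in Assumption 1 is preserved up to $o(1)$, and the change in $|\cdot|$ is $o(1)$. The admissible invariants are unchanged, and the inadmissible ones now vanish. A final polynomial approximation in $C^{\max\{k,p+1\}}$ gives (9).

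**Step 5: exact matching.** Put $\mathbf F_i''=(1-3\eta)\mathbf F_i'$, so that $[\mathbf F_i'']\in(1-2\eta)\mathcal F$. The differences $\tau_k(\mathbf F_1'')-\tau_k(\mathbf F_i'')$ lie in $\mathcal W$ and have norm at most $2\beta$. By Step 2, we can choose $t^i$ with

$$\tau_k(\mathbf H_{t^i})=w_0+\tau_k(\mathbf F_1'')-\tau_k(\mathbf F_i'').$$

Set $\mathbf F_i=\mathbf F_i''\oplus\mathbf H_{t^i}$. Lemma A.1(a,b) gives claim 1, and (7) gives claim 2.

After adding unused coordinates to $F_i$, we have $|[\mathbf F_i]-F_i|\le C\eta$. Claim 3 follows from (8), Lemma A.1(c) and the net property of $\Lambda$. ∎

## D PROOF OF LEMMA 3

Constants in this appendix may depend on $\mathbf F,\mathbf F',P,k,\delta$. By enlarging $C$ in the statement, we may assume that $m/d$ is below any fixed constant.

**Step 1: the observation.** The constant terms $\mathbf F(0)$ and $\mathbf F'(0)$ agree, because they are invariants with no edges. Multiply the remaining coefficient arrays of the restriction by $\sqrt{2d}/\delta$. The restriction is then a function of a vector $Z+N(0,2I)$ in the space

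$$V=\bigoplus_{a\le q}\ \bigoplus_{1\le j\le P}(\mathbb R^m)^{\otimes j}.$$

Writing $\mathbf F^a$ for the $a$th component of $\mathbf F$, the signal is

$$Z^{a,j}_{i_1\dots i_j}=d^{-(j-1)/2}K^{a,j}[\xi_{i_1},\dots,\xi_{i_j}],\qquad K^{a,j}=\frac{\sqrt2}{\delta}D^j\mathbf F^a(0),$$

where $\xi_1,\dots,\xi_m$ are independent standard Gaussian vectors in $\mathbb R^r$.

Split $Z=Z_1+Z_+$ into its blocks with $j=1$ and with $j\ge2$. Let $\gamma$ be the standard Gaussian density on $V$, and let $\rho$ be the density of $Z+N(0,I)$. Primes denote the same objects for $\mathbf F'$. It suffices to bound $\|\gamma*\rho-\gamma*\rho'\|_{L^1}$.

**Step 2: dividing the generating functions.** A *diagram* $\Gamma$ on the vertices $1,\dots,v$ assigns each vertex a type $(a,j)$, gives it $j$ ordered legs, and pairs all the legs into $e$ edges. Loops and multiple edges are allowed.

Let $n(\Gamma)$ count the vertices with $j\ge2$. Write $\Gamma(K)$ for the contraction of the tensors $K^{a,j}$ along $\Gamma$. Define $\Gamma(\Theta)$ likewise for $\Theta\in V$.

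Consider the entire functions

$$M_n(\Theta)=\frac1{n!}\,\mathbb E\big[\langle\Theta,Z_+\rangle^n\exp\langle\Theta,Z_1\rangle\big].$$

Wick's formula gives, as formal power series in $t$ and $\Theta$,

$$\sum_nt^nM_n(\Theta)=\sum_\Gamma\frac{t^{n(\Gamma)}}{v!}\,d^{v/2-e}\,\Gamma(K)\Gamma(\Theta).$$

By the exponential formula, the right side is the exponential of the same sum over connected diagrams. Divide by the primed series and expand the exponential again. This gives

$$M_n=\sum_{j=0}^nQ_jM'_{n-j},\qquad Q_j(\Theta)=\sum_{\Gamma:\,n(\Gamma)=j}\frac{d^{v/2-e}}{v!}\,w(\Gamma)\,\Gamma(\Theta).\tag{10}$$

Here $w(\Gamma)$ is the product of $\Gamma_0(K)-\Gamma_0(K')$ over the components $\Gamma_0$ of $\Gamma$.

Call a diagram *surviving* if none of its components is a tree with at most $k$ edges. By hypothesis, $w(\Gamma)=0$ unless $\Gamma$ is surviving.

Since $k\ge1$, every edge of a surviving diagram meets a vertex with at least two legs. Hence

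$$n(\Gamma)\le e\le P\,n(\Gamma),\qquad v\le2e,\qquad |w(\Gamma)|\le C^e.\tag{11}$$

In particular $Q_0=1$, each $Q_j$ is a polynomial, and (10) is an identity of entire functions.

**Step 3: the quotient is close to one.** Put $\omega_j=Q_j(-\partial)\gamma$. For any polynomial $Q(\Theta)=\sum_v\langle A_v,\Theta^{\otimes v}\rangle$, Cauchy–Schwarz and orthogonality of Hermite polynomials give

$$\|Q(-\partial)\gamma\|_{L^1}^2\le\sum_vv!\,\|A_v\|_2^2.\tag{12}$$

Write $\Gamma(\Theta)=\langle I_\Gamma,\Theta^{\otimes v}\rangle$. The array $I_\Gamma\in V^{\otimes v}$ is the zero-one array that requires paired legs to carry equal indices. Diagrams with different type assignments give orthogonal arrays.

For a fixed assignment with $2e$ legs, the sum of $I_\Gamma$ over all pairings is $\mathbb E\,\zeta^{\otimes2e}$, where $\zeta\sim N(0,I_m)$. The Gram matrix of these arrays therefore has nonnegative entries and row sums $\mathbb E\|\zeta\|^{2e}\le(m+2e)^e$. Its operator norm has the same bound.

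For $j<m$, (11) gives $e\le Pm$. Combining (10)–(12),

$$\sum_{j<m}4^j\|\omega_j\|_{L^1}^2\le\sum_{\substack{\Gamma\text{ surviving}\\ e\le Pm}}\frac{d^{v-e}}{v!}\Big(\frac{C_1m}d\Big)^e\le\exp(\Sigma).\tag{13}$$

Here $\Sigma$ is the middle sum restricted to nonempty connected diagrams. The last inequality is again the exponential formula.

There are at most $(qP)^v2^ee!$ diagrams with $v$ vertices and $e$ edges. A connected diagram has $v\le e+1$, which leaves two cases.

- If $v\le e$, then $d^{v-e}e!/v!\le(e/d)^{e-v}\le1$, because $e\le Pm\le d$. For each $e\ge1$, these diagrams contribute at most $(C_2m/d)^e$.
- If $v=e+1$, the diagram is a tree, so it survives only when $e\ge k+1$. For each such $e$, these diagrams contribute at most $d(C_2m/d)^e$.

Thus $\Sigma\le2C_2m/d+2d(C_2m/d)^{k+1}\le s\le1$. The term $j=0$ on the left of (13) equals one, and $\exp(s)-1\le2s$. Cauchy–Schwarz now gives

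$$\sum_{1\le j<m}\|\omega_j\|_{L^1}\le\sqrt s,\qquad\|\omega_j\|_{L^1}\le2\cdot2^{-j}\quad(0\le j<m).\tag{14}$$

**Step 4: Taylor remainders.** Expand $\rho(z)=\mathbb E\,\gamma(z-Z_1-Z_+)$ in powers of $Z_+$:

$$\rho=\sum_{l<n}\rho_l+\mathrm{Rem}_n,\qquad\rho_l(z)=\frac1{l!}\,\mathbb E\big[\langle Z_+,-\partial\rangle^l\gamma(z-Z_1)\big].$$

For a fixed $u\in V$, we have $\|\langle u,\partial\rangle^n\gamma\|_{L^1}\le\|u\|_2^n\sqrt{n!}$. The integral form of the remainder and translation invariance of $L^1$ therefore give

$$\|\mathrm{Rem}_n\|_{L^1}\le\mathbb E\|Z_+\|_2^n/\sqrt{n!}.$$

Let $\Xi=(\xi_1,\dots,\xi_m)$. Then

$$\|Z_+\|_2\le C\sum_{j=2}^Pd^{-(j-1)/2}\|\Xi\|_2^j,\qquad\mathbb E\|\Xi\|_2^{2Pm}\le((r+2P)m)^{Pm}.$$

Hence $\mathbb E\|Z_+\|_2^n\le b^n$ for $n\le m$, where $b=C_3m/\sqrt d$. Using $(16b^2)^n/n!\le\exp(16b^2)$, we obtain

$$\|\mathrm{Rem}_n\|_{L^1},\ \|\mathrm{Rem}'_n\|_{L^1}\le4^{-n}\exp(8b^2)\qquad(1\le n\le m).\tag{15}$$

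**Step 5: conclusion.** The Fourier transforms of $\rho_n$ and $\omega_j$ are $M_n(i\Theta)\exp(-\|\Theta\|_2^2/2)$ and $Q_j(i\Theta)\exp(-\|\Theta\|_2^2/2)$. So (10) says that $\gamma*\rho_n=\sum_{j\le n}\omega_j*\rho'_{n-j}$. Summing over $n<m$ gives

$$\gamma*\rho=\sum_{j<m}\omega_j*(\rho'-\mathrm{Rem}'_{m-j})+\gamma*\mathrm{Rem}_m.$$

Now $\omega_0=\gamma$ and $\|\rho'\|_{L^1}=1$. By (14) and (15),

$$\|\gamma*\rho-\gamma*\rho'\|_{L^1}\le\sqrt s+\exp(8b^2)\Big(4^{-m}+2\sum_{j<m}2^{-j}4^{-(m-j)}\Big)\le\sqrt s+3\cdot2^{-m}\exp(8b^2).$$

Since $b^2=C_3^2m\cdot(m/d)$, the last term is at most $3\exp(-m/2)$ when $m/d$ is small. ∎

## E COMPLEXITY IN THE GENERAL CASE

### E.1 PROOF OF THEOREM 1

**(a)** Choose a rule of order $k$ whose worst-case loss is strictly below $\epsilon^2$. With $m=\lceil d_2^{1-1/k}\rceil$, Lemma 1 bounds the variance of each $\hat T$ by a constant.

Thus $\mathbb E\|\hat\tau-\tau(F)\|\le C/\sqrt M$, uniformly in $F$ and $d_2$. The rule is Lipschitz and the loss is bounded. So some $M$ independent of $d_2$ gives expected loss at most $\epsilon^2$, at a cost of $\mathcal O(m)$ values.

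**(b)** Write $d=d_2$. Fix a small $\eta$ and take the family of Lemma 2. Let $P\ge2$ bound its degrees, with $P=p$ in the case $\mathsf P_p$. Draw $i$ from $\pi$, and build $\mathbf Y$ from $\mathbf F_i$ by (4).

We first check that $[\mathbf Y]$ lies in the class with high probability. Write $X=(XX^\top)^{1/2}U$, where $U$ has orthonormal rows. As $d\to\infty$, we have $XX^\top\to I_r$ in probability. Since $\mathbf F_i$ is a fixed polynomial map, $\|[\mathbf F_i]\circ X-[\mathbf F_i]\circ U\|_*\to0$ in probability.

By Lemma A.3, with probability $1-o(1)$ the noise in (4) contributes a pair of norm at most $C'\delta$, where $C'$ is independent of $d$. Choose $\delta$ so that $C'\delta\le c_0\eta/2$. By Lemma A.1(a–c), with probability $1-o(1)$,

$$[\mathbf Y]\in\mathcal F_d\qquad\text{and}\qquad\sup_x|\ell_{[\mathbf Y]}(x)-\ell_{[\mathbf F_i]}(x)|\le C\eta.$$

An algorithm of accuracy $\epsilon$, run on $[\mathbf Y]$, therefore satisfies

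$$\sum_i\pi_i\,\mathbb E_i\,\ell_{[\mathbf F_i]}(\hat x)\le\epsilon^2+C\eta+o(1),\tag{16}$$

where $\mathbb E_i$ denotes expectation given $i$.

Suppose it makes at most $m=\lfloor c\,d^{k/(k+1)}\rfloor$ queries. Given $i$, the law of $\mathbf Y$ is orthogonally invariant. By Lemma A.2 with one block, we may regard $\hat x$ as a randomized function of the restriction of $\mathbf Y$ to $\mathbb R^m$.

Take $c$ small and $d$ large. By Lemma 3, the laws of $\hat x$ for the finitely many $i$ are then within total variation distance $\eta$ of each other. Hence

$$\sum_i\pi_i\,\mathbb E_i\,\ell_{[\mathbf F_i]}(\hat x)\ge\mathbb E_1\sum_i\pi_i\,\ell_{[\mathbf F_i]}(\hat x)-d_1\eta\ge\epsilon_k^2-C\eta.$$

The constants multiplying $\eta$ depend only on the class. For small enough $\eta$, this contradicts (16). ∎

### E.2 PROOF OF COROLLARY 1

The first two cases follow directly from Theorem 1. In the third case, part (b) applies for every $k$. It remains to show that $N_\epsilon(d_2)=\mathcal O(d_2)$.

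Let $x^+=\operatorname{Proj}_{\mathcal X}(x-\nabla\Phi(x))$. Then $\langle\nabla\Phi(x),x^+-x\rangle\le-\ell_F(x)$. Since $\nabla\Phi$ is uniformly Lipschitz, a short step from $x$ toward $x^+$ gives

$$\ell_F(x)\le C\big(\Phi(x)-\min_{\mathcal X}\Phi\big).\tag{17}$$

It therefore suffices to evaluate $\Phi$ to a fixed accuracy on a fixed grid. At each grid point, run projected gradient descent for $g(x,\cdot)$ on the ball of radius $1/2$, using coordinate differences. This takes $\mathcal O(d_2)$ values. ∎

### E.3 PROOF OF PROPOSITION 1

**Lower bounds.** Suppose two problems have equal admissible invariants up to $k$ edges, and have $\Phi=\pm ax_1$ with $0<a\le1/2$. Their losses sum to $\min\{x_1,a\}^2+\min\{1-x_1,a\}^2\ge a^2$. Hence $\epsilon_k^2\ge a^2/2$.

In $\mathsf S_p$, take $h=-\lambda y_1$ and $f=\pm\lambda x_1y_1^p$, with $\lambda>0$ small. Every admissible $f$-vertex vanishes, and $a=\lambda^{p+1}$ for all $k$.

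In the other two scales, take

$$h=-\lambda\Big(y_1+\sum_{j=1}^ky_jy_{j+1}\Big),\qquad f=\pm\lambda x_1y_{k+1}.$$

These pairs belong to $\mathcal F$ for a small $\lambda$ independent of $k$.

Only paths with exactly one $f$-vertex, placed at an end, can distinguish the two signs. Such a path vanishes unless it has at least $k+1$ edges. The Neumann series for $y^*$ has nonnegative terms and gives $y^*_{k+1}\ge\lambda^{k+1}$. Thus $a\ge\lambda^{k+2}$.

**Upper bound in $\mathsf P_p$ and $\mathsf A_R$.** Fix $x$ and suppress it. For $t\in[0,1]$, let $y(t)$ minimize $\frac12\|y\|^2+th(y)$, and put $\Psi(t)=f(y(t))$. Then

$$\|y(t)\|\le\tfrac12,\qquad y(t)=-t\nabla h(y(t)),\qquad\Psi(1)=\Phi(x).$$

Expanding the middle equation recursively shows that the $j$th Taylor coefficient of $\Psi$ at zero is a fixed linear combination of invariants with $j$ edges.

For $t_0\in[0,1]$, put $H=I+t_0\nabla^2h(y(t_0))\succeq\mu I$. Consider the map $y\mapsto y-H^{-1}(y+t\nabla h(y))$ for complex $y$ and $t$. By Lemma A.1(d), its derivative has norm at most $C(\|y-y(t_0)\|+|t-t_0|)$. It moves $y(t_0)$ by at most $C|t-t_0|$.

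So there is $\beta>0$, depending only on the class, such that this map contracts a complex ball of fixed radius about $y(t_0)$ whenever $|t-t_0|<3\beta$. The fixed points are holomorphic in $t$ and agree with $y(t)$ for $t\in[0,1]$. Hence $\Psi$ has a uniformly bounded holomorphic extension to the $3\beta$-neighborhood of $[0,1]$.

As in the interpolation method of Barvinok (2016), compose $\Psi$ with

$$\sigma(u)=-\beta\log\big(1-(1-\exp(-1/\beta))u\big).$$

This map fixes $0$ and $1$, and sends the closed unit disc to within $2\beta$ of $[0,1]$. Thus $\Psi\circ\sigma$ is bounded and holomorphic on a disc of fixed radius $\varrho>1$.

Its Taylor polynomial of degree $k$, evaluated at $1$, is within $C\varrho^{-k}$ of $\Phi(x)$. That value is a fixed linear combination of invariants with at most $k$ edges.

Apply a softmin with small temperature to these estimates on a fine grid. This is a rule of order $k$ with expected suboptimality at most $C\varrho^{-k}$. By (17), $\epsilon_k^2\le C\varrho^{-k}$. ∎

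## F PROOF OF THEOREM 2

For the problems (5), $\nabla\Phi(x)=x-x^*$, where $x^*=B^\top A^{-1}c$ has norm at most one.

We use Chebyshev's classical formula (see Meinardus, 1967): the least uniform error in approximating $1/\lambda$ on $[1,\kappa]$ by a polynomial of degree less than $k$ is $E_k$.

### F.1 UPPER BOUND

Let $\sum_{j=1}^ka_j\lambda^{j-1}$ be the best such polynomial. With independent matrices $S_j$ as in Section 3.2, compute

$$z_1=S_1c,\qquad z_{j+1}=S_{j+1}Az_j,\qquad\hat x=B^\top\sum_{j=1}^ka_jz_j.$$

This takes $\mathcal O(km+d_1)$ values, because

$$u^\top c=-f(0,u),\qquad u^\top Az=g(0,u+z)-g(0,u)-g(0,z),\qquad(B^\top z)_l=g(0,z)-g(\mathbf e_l,z).$$

The bias of $\hat x$ has norm at most $E_k$. Each coordinate of $B^\top z_j$ is a sketched path with $j$ edges, so the variance computation of Appendix B applies. Hence

$$\mathbb E\|\hat x-x^*\|^2\le E_k^2+Cd_1d_2^{k-1}/m^k.$$

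Take $m=\lceil C'd_1^{1/k}d_2^{1-1/k}\rceil$ with $C'$ large. If this exceeds $d_2$, use $S_j=I$ instead, computed from the coordinate vectors. In both cases the cost is $\mathcal O(d_1^{1/k}d_2^{1-1/k})$.

### F.2 LOWER BOUND

Put $E=E_{k-1}$ and $\delta=(E^2-\epsilon^2)/30$. At least one query is necessary, since $\epsilon<1$ and $x^*$ can be $\pm\mathbf e_1$.

Suppose an algorithm succeeds with

$$1\le N\le c_1d_1^{1/k}d_2^{1-1/k},$$

where $c_1$ is a small constant. We may project its output onto the unit ball.

Put $n=\lfloor d_2/k\rfloor$ and $d'=\min\{d_1,n\}$. Since $d_2\ge1/c_1$, we have $n\ge d_2/(2k)$ and $d'\ge d_1/(2k)$. Therefore

$$\frac1n\le\frac Nn\le2kc_1,\qquad\frac{N^k}{d'n^{k-1}}\le(2kc_1)^k.\tag{18}$$

**An extremal tridiagonal matrix.** We construct a symmetric tridiagonal $k\times k$ matrix $J$ with spectrum in $[1,\kappa]$ and $(J^{-1})_{1k}=E$. For $k=1$, take $J=(1)$.

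For $k\ge2$, the alternation theorem gives points $\lambda_1<\dots<\lambda_k$ at which the best approximation of degree at most $k-2$ has errors $s_iE$, with alternating signs $s_i$. Define probability weights $w_i\propto\prod_{l\ne i}|\lambda_i-\lambda_l|^{-1}$.

A divided difference on $k$ points annihilates polynomials of degree at most $k-2$. So the unit vector $s\in L^2(w)$ is orthogonal to them, and we may take it as the last orthonormal polynomial.

Let $J$ represent multiplication by $\lambda$ in the orthonormal polynomial basis $1,\dots,s$. It is tridiagonal with eigenvalues $\lambda_i$, and $(J^{-1})_{1k}=\sum_iw_is_i/\lambda_i=E$.

**The random problem.** Split $y$ into $k$ blocks of size $n$. On any remaining coordinates, take $A=I$, $B=0$ and $c=0$. Draw independently:

- $\theta$ uniform on $\{\pm1/\sqrt{d'}\}^{d'}$;
- a uniform $n\times d'$ matrix $B_1$ with orthonormal columns;
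- Haar orthogonal $n\times n$ matrices $U_1,\dots,U_{k-1}$;
- $\zeta\sim N(0,I_n/n)$.

Let the symmetric block-tridiagonal matrix $A$ have diagonal blocks $J_{jj}I$ and subdiagonal blocks $J_{j+1,j}U_j$. Equivalently,

$$A=O(J\otimes I)O^\top,\qquad O=\operatorname{diag}(I,\ U_1,\ \dots,\ U_{k-1}\cdots U_1).$$

Place $B_1$ in the first block and first $d'$ columns of $B$, with zeros elsewhere. Put $v_1=B_1\theta$ and $v_{j+1}=U_jv_j$. Let $c$ be zero except for its last block, which is $(1-2\delta)v_k+\delta\zeta$.

If $\|\zeta\|\le2$, the problem belongs to (5) and $\|x^*-E\theta\|\le4\delta$, where $\theta$ is padded with zeros. By (18), $\mathbb P(\|\zeta\|>2)\le\delta$ when $c_1$ is small. Consequently

$$E^2-2E\,\mathbb E\langle\theta,\hat x\rangle\le\mathbb E\|\hat x-E\theta\|^2\le\epsilon^2+20\delta.\tag{19}$$

**What the algorithm sees.** Given $\theta$, the law of the problem is invariant under separate orthogonal transformations of the blocks. By Lemma A.2, we may assume that $\hat x$ is computed from three things: the first $N$ rows of $B_1$, the $N\times N$ corners of the $U_j$, and the first $N$ coordinates of the last block of $c$.

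Let $u_j$ be the first $N$ coordinates of $v_j$, and put $\iota(u)=(u,\sqrt{1-\|u\|^2})\in\mathbb R^{N+1}$. Choose an orthogonal map $R_j$, depending only on $v_j$, that fixes the first $N$ coordinate vectors and sends $(\iota(u_j),0)$ to $v_j$.

Let $W_j$ be the $N\times(N+1)$ corner of $U_jR_j$. It contains the observed corner of $U_j$, and

$$u_{j+1}=W_j\,\iota(u_j).$$

Each $U_jR_j$ is Haar distributed given the earlier variables. So the $W_j$ are independent Haar corners, independent of $(\theta,B_1,\zeta)$.

Let $\mathcal G$ be the event that $\|W_j\|\le1/2$ for all $j$. Lemma A.3, Markov's inequality and (18) give $\mathbb P(\mathcal G^c)\le\delta$ when $c_1$ is small.

Define a reference sequence, which does not involve $\theta$, by $\bar u_1=0$ and $\bar u_{j+1}=W_j\iota(\bar u_j)$. We have $\|\iota(u)-\iota(0)\|\le\sqrt2\|u\|$ on the unit ball, and $\iota$ is $\sqrt2$-Lipschitz on the ball of radius $1/2$. Hence, on $\mathcal G$,

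$$\|u_k-\bar u_k\|^2\le\|u_1\|^2\prod_{j<k}2\|W_j\|^2.$$

Also $\mathbb E\|u_1\|^2=N/n$.

**The information bound.** Condition on matrices $W_j$ in $\mathcal G$. Consider the experiment in which $u_k$ is replaced by $\bar u_k$ in the observed part of $c$. In that experiment, $\hat x$ is independent of $\theta$. Since $\|\hat x\|\le1$, it satisfies $\mathbb E\exp(t\langle\theta,\hat x\rangle)\le\exp(t^2/(2d'))$.

The true experiment differs only by a shift of a Gaussian vector with covariance $\delta^2I/n$. Its Kullback–Leibler divergence from the modified experiment is therefore

$$\mathrm{KL}\le\frac{N}{2\delta^2}\prod_{j<k}2\|W_j\|^2.$$

The Donsker–Varadhan inequality bounds the true conditional mean of $\langle\theta,\hat x\rangle$ by $\sqrt{2\,\mathrm{KL}/d'}$. Average over the $W_j$, using Jensen's inequality, Lemma A.3 and (18). For small $c_1$,

$$\mathbb E\langle\theta,\hat x\rangle\le\delta+\Big(\frac{N}{\delta^2d'}\Big(\frac{2C_0N}{n}\Big)^{k-1}\Big)^{1/2}\le2\delta.$$

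Since $E\le1$, inequality (19) now gives $E^2-\epsilon^2\le24\delta$. This contradicts the choice of $\delta$. ∎
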